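\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\M}{\mathcal M}
\newcommand{\W}{\mathcal W}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}

\title{Random Differential Privacy as the Disclosure\\ of a Few Rows of a Larger Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an agency holding iid data, and a procedure on $n$ rows that satisfies Random Differential Privacy, RDP$(\eps_0,\delta_0,\gamma)$. When $n(\gamma+\delta_0)\ge1$, such a procedure may publish some rows outright. We show that for statistical purposes, and given a larger sample, this is all that the relaxation allows. The agency can reproduce the output distribution of the procedure to within $\eta$ in total variation, while publishing a list of at most $(1+\eta)n(\gamma+\delta_0)+\eta$ rows in expectation. Everyone off the list has worst-case DP$(\eps,\delta)$, for any prescribed $\eps,\delta>0$, against an observer who also sees the list. For fixed $\eps_0$ and $\eta$, the sample used has $O(n^2\log^2 n\cdot\log(1/\delta)/\eps)$ rows. The leading constant $1$ in the length of the list is optimal when $\delta$ is negligible. The same mechanism learns any countable class of VC dimension $d$, properly and agnostically, with an expected list of at most $(1+\zeta)d$ rows at every accuracy, from a sample of polynomial size for each fixed $\zeta>0$. For proper learners this constant is optimal in the same sense. The mechanism is not computationally efficient.
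\end{abstract}

\section{Introduction}

A dataset $S=(S_1,\ldots,S_N)$ is held by an agency. Each row belongs to one individual and takes values in an arbitrary measurable space. A mechanism is a randomized function of the dataset, with values in a standard Borel space $\mathcal Y$. For two distributions with densities $g,g'$ and for $\eps\ge0$, set
\[
D_\eps(g,g')=\int (g-e^\eps g')_+=\sup_E\Big(\int_E g-e^\eps\int_E g'\Big).
\]
This quantity is jointly convex and lies in $[0,1]$. A mechanism $\M$ satisfies Differential Privacy, DP$(\eps,\delta)$, if $D_\eps(\M(S),\M(S'))\le\delta$ whenever $S$ and $S'$ differ in one row \cite{DR}. Random Differential Privacy, RDP$(\eps,\delta,\gamma)$, asks for this inequality only with probability $1-\gamma$, when the rows are drawn iid \cite{HRW}.

Shoham and Rinott \cite{SR} use RDP to adjust queries to confidence regions and tests for a normal mean. They also raise an objection to it: the people left unprotected are the extreme participants. For their queries they note that trimming restores DP. For a general procedure it is not clear who the unprotected people are, how many there are, or whether everyone else can be given a worst-case guarantee. The same questions arise for DP itself when $\delta$ exceeds the reciprocal of the sample size.

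Our goal is to answer these questions for every procedure. A \emph{list mechanism} outputs a pair $(Y,R)$, where $Y\in\mathcal Y$ and $R\subseteq[N]=\{1,\ldots,N\}$, and it publishes the rows $(S_i)_{i\in R}$. We say that it is \emph{DP$(\eps,\delta)$ off the list} if, for every $i$, all $S,S'$ that differ only in row $i$, and every measurable $E$,
\begin{equation}\label{eq:off}
\Prob\big((Y,R)\in E,\ i\notin R\mid S\big)\le e^\eps\,\Prob\big((Y,R)\in E,\ i\notin R\mid S'\big)+\delta .
\end{equation}
If $i\notin R$, the published rows are the same under $S$ and $S'$, so \eqref{eq:off} covers everything that is released. No distribution is assumed for the data. It is essential that $R$ is part of the protected output, since the choice of whom to list could otherwise reveal the data of everyone else.

We construct one list mechanism from an arbitrary procedure $\M$ on $n$ rows, and prove the following.

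\begin{enumerate}
\item Suppose that the rows are iid and that $\M$ is RDP$(\eps_0,\delta_0,\gamma)$. The list mechanism reproduces the distribution of $\M$ to within $\eta$, and lists at most $(1+\eta)n(\gamma+\delta_0)+\eta$ rows in expectation (Theorem \ref{th:random}). When $N\delta$ is negligible, the factor $1+\eta$ cannot be replaced by a number below $1-\eta$ (Theorem \ref{th:examples}).
\item As the sample size grows, a bound on the total expected failure of privacy and the same bound on the expected number of published rows give the same minimax risk. This holds in every statistical problem with bounded loss (Corollary \ref{co:dual}).
\item Every countable class of VC dimension $d$ can be learned properly and agnostically with an expected list of at most $(1+\zeta)d$ rows, whatever the accuracy. When $N\delta$ is negligible, accurate proper learners need nearly $d$ rows for some classes (Theorem \ref{th:vc}).
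\end{enumerate}

The price is a larger sample. For the first result $N$ is roughly quadratic in $n$, with the dependence on the other parameters given in \eqref{eq:N0}, while the accuracy remains that of $n$ rows. We do not know whether nearly linear $N$ would suffice. The construction takes exponential time.

\medskip
\textbf{Some related work}: RDP was introduced in \cite{HRW}, and is used to calibrate noise by sampling in \cite{RA}. It is well known that $\delta$ of order $1/n$ permits the publication of a few rows \cite{DR}. In the other direction, the two output distributions of a DP$(\eps,\delta)$ mechanism on a \emph{fixed pair} of neighbors can be generated from randomized response together with disclosure with probability $\delta$ \cite{KOV}. That representation changes with the pair. It does not give one mechanism, or one list, that serves all individuals.

Bun et al.\ \cite{BGH} show, through replicability, that for statistical problems with finite output a small inverse polynomial $\delta$ can be made negligible at roughly quadratic cost in samples. Stability of a procedure near the observed dataset is converted into DP in \cite{DL,KL,GKK}, and the last step of our construction (Lemma \ref{le:robust}) is in that spirit. A conversion of density estimators into private ones is given in \cite{AAB}. All these results end with ordinary DP and negligible $\delta$. Once $n(\gamma+\delta_0)\ge1$, that conclusion is false in general; see Section \ref{sec:ex}.

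Thresholds on an infinite ordered set cannot be learned under DP \cite{BNSV,ALMM}. If a separate public sample is available, then roughly $d/\alpha$ public examples suffice for excess risk $\alpha$, and order $1/\alpha$ are necessary for thresholds \cite{ABM}. Our list is chosen from the data, and its length does not depend on $\alpha$. Condition \eqref{eq:off} is related to stable sample compression \cite{BHMZ}, where deleting an unlisted row leaves the output unchanged; here the output may also depend on the unlisted rows in a private way.

We borrow three further ideas. Fixing a small core, so that the remaining sets of a family are spread out, comes from work on sunflowers \cite{ALWZ}. The fixed-point equation that chooses our core is of Blahut--Arimoto type \cite{Bl}. Bounding the information in an empirical risk minimizer by breaking ties consistently is due to \cite{SZ}. The main new step is Lemma \ref{le:stable}, which shows that the core can be chosen without exposing the rows outside it.

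\section{Fixed (non-random) datasets}\label{sec:fixed}

Let $\M$ be any mechanism on $n$ rows. Fix $y_0\in\mathcal Y$, $\eps_0\ge0$, and $\eps,\delta,\eta\in(0,1]$. Logarithms are natural unless a base is shown. We use the constants
\begin{gather*}
m=2n+8\log\frac{4n}{\eta},\qquad \theta=\Big\lceil\log_2\frac{4m}{\eta}\Big\rceil,\qquad \tau=\frac{\eta}{20\theta^2m},\\
\eps_1=\frac{\eps\eta}{12},\qquad r=\frac{\log(8/\delta)}{\eps_1},\qquad q=\frac1{60r+1},
\end{gather*}
and
\begin{equation}\label{eq:N0}
N_0=\frac{8e^{\eps_0}m}{\eta\tau q}
=O\Big(\frac{e^{\eps_0}\,(n+\log(1/\eta))^2\,\log^2(2n/\eta)\,\log(2/\delta)}{\eps\,\eta^3}\Big).
\end{equation}

For a dataset $S$ with $N>n$ rows, let $I=(I_1,\ldots,I_n)$ be a uniformly random tuple of distinct indices. Let $I^{(j)}$ be obtained by replacing $I_j$ with a uniformly random index outside $I$. Define
\[
\Lambda(S)=\sum_{j=1}^n\E\, D_{\eps_0}\big(\M(S_I),\M(S_{I^{(j)}})\big).
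\]
Let $K(S)\le\infty$ be the smallest size of a set that contains $y_0$ and supports all the distributions $\M(S_I)$.

\begin{theorem}\label{th:fixed}
For every $N\ge N_0$ there is a list mechanism $\W$ on $N$ rows with the following properties, for every dataset $S$.

{\rm({\bf 1})} $\W$ is DP$(\eps,\delta)$ off the list, and $\Prob(i\in R\mid S)\le m/N$ for every $i$.

{\rm({\bf 2})} The distribution of $Y$ is within $\eta$ in total variation of that of $\M(S_I)$, with $I$ random.

{\rm({\bf 3})} $\E(|R|\mid S)\le(1+\eta)\Lambda(S)+\eta$.

{\rm({\bf 4})} $\displaystyle \E(|R|\mid S)\le\frac{\log K(S)+1/3}{\log(4N/N_0)}$.
\end{theorem}

The plan is to run $\M$ on a hidden random subsample $T$ and then publish a subset $A$ of $T$. A row of $T\setminus A$ is safe if many other subsamples, not containing it, would have produced the same output \emph{and the same list}. Thus the right list for one subsample depends on the lists chosen by the others. We resolve this circularity by a convex problem. The proof of the theorem follows four lemmas.

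\subsection{Choosing the list}

Let $f$ be a nonnegative function on the subsets of $[N]$, not identically zero. Later $f(T)$ will be the joint density of the subsample $T$ and the output. We write $a+e$ for $a\cup\{e\}$ and $T-e$ for $T\setminus\{e\}$. Given nonnegative weights $u(T)$, define
\begin{equation}\label{eq:weights}
U(a)=\sum_{T\supseteq a}u(T),\qquad w(a)=\Big(\frac{U(a)}{\tau^{|a|}}\Big)^{\theta},\qquad Z(T)=\sum_{a\subseteq T}w(a).
\end{equation}

\begin{lemma}\label{le:exist}
There is a unique $u$, with the same support as $f$, such that $u(T)Z(T)=f(T)$ for all $T$. It is a Borel function of $f$, and multiplying $f$ by $c>0$ multiplies $u$ by $c^{1/(1+\theta)}$.
\end{lemma}

The proof is in the Appendix. With this $u$, set
\[
P(T,a)=u(T)w(a)\quad(a\subseteq T),\qquad F(a)=\sum_{T\supseteq a}P(T,a)=w(a)U(a).
\]
Then $\sum_aP(T,a)=f(T)$, so $P$ divides the mass of each subsample among its subsets, and $F(a)$ is the mass received by the list $a$. We write $F[f]$ to show the dependence on $f$, and put $F[0]=0$. Both $P$ and $F$ are positively homogeneous of degree one in $f$.

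Sums over $a$ below are restricted to $U(a)>0$. For $e\notin a$, let $\pi_e(a)=U(a+e)/U(a)$. This is the conditional probability under $P$ that $e\in T$, given the list $a$. Put $\|f\|=\sum_Tf(T)|T|$. The definitions give
\begin{equation}\label{eq:step}
F(a+e)=F(a)\,\pi_e(a)\,\big(\pi_e(a)/\tau\big)^\theta,
\end{equation}
and
\begin{equation}\label{eq:sums}
\sum_a\sum_{e\notin a}F(a+e)=\sum_aF(a)|a|,\qquad
\sum_a\sum_{e\notin a}F(a)\pi_e(a)=\sum_{T}\sum_{a\subseteq T}P(T,a)\,|T\setminus a|.
\end{equation}
The two quantities in \eqref{eq:sums} add up to $\|f\|$. Since $\pi^2\le\tau\pi+\tau\pi(\pi/\tau)^\theta$ for all $\pi\ge0$, we obtain
\begin{equation}\label{eq:squares}
\sum_a\sum_{e\notin a}F(a)\,\pi_e(a)^2\le\tau\|f\|.
\end{equation}

Thus the unlisted rows of $T$ are hard to guess. This does not yet protect them, because deleting one row changes $f$ and hence all the weights. The next lemma controls that change.

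\begin{lemma}\label{le:stable}
Let $f^e(T)=f(T)\mathbf 1\{e\notin T\}$ and $F^e=F[f^e]$. Then
\[
\sum_a\sum_{e\notin a}F(a)\,\mathbf 1\{F(a)>15F^e(a)\}\le5\theta^2\tau\|f\|.
\]
\end{lemma}

\begin{proof}
Fix $e$, write $\pi=\pi_e$, and let $B=\sum_{a\not\ni e}F(a)\pi(a)^2$. By \eqref{eq:squares}, it suffices to bound the contribution of $e$ by $5\theta^2B$. The lists $a\not\ni e$ with $\pi(a)>1/(2\theta)$ have total $F$-mass at most $4\theta^2B$. If $f^e=0$ there are no other lists, so assume $f^e\ne0$.

Use primes for the quantities built from $f^e$. Consider the pairs $(T,a)$ with $a\subseteq T$ and $f^e(T)>0$. The lists that occur are exactly those with $e\notin a$ and $\pi(a)<1$. On these pairs $P$ and $P'$ are positive. Summing either one over $a$ gives $f(T)$. Summing over $T$ gives $F^\circ=(1-\pi)F$ and $F'=F^e$, respectively. Define
\[
v(a)=\log\frac{F^\circ(a)}{F'(a)},\qquad \ell(a)=-\log(1-\pi(a))\ge0 .
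\]
We have $w/w'=(U/U')^\theta$ and $F/F'=(U/U')^{1+\theta}$, and therefore
\[
\log\frac{P(T,a)}{P'(T,a)}=\log\frac{u(T)}{u'(T)}+\frac{\theta}{1+\theta}\big(v(a)+\ell(a)\big).
\]
Multiply by $P-P'$ and sum over the pairs. The first term on the right contributes zero, because $P$ and $P'$ have the same sums over $a$. By the log-sum inequality, applied in both directions,
\[
\sum_a(F^\circ-F')\,v\ \le\ \sum_{T,a}(P-P')\log\frac{P}{P'}\ =\ \frac{\theta}{1+\theta}\sum_a(F^\circ-F')(v+\ell).
\]
Rearranging gives
\begin{equation}\label{eq:key}
\sum_aF^\circ\,(1-e^{-v})\,(v-\theta\ell)\le0 .
\end{equation}

A term of \eqref{eq:key} is negative only when $0<v<\theta\ell$. Its absolute value is then at most
\[
F^\circ v(\theta\ell-v)\le\tfrac14\theta^2F\,(1-\pi)\ell^2\le\tfrac14\theta^2F\pi^2,
\]
where we used $x\log^2x\le(1-x)^2$ for $0<x\le1$. Hence the positive terms of \eqref{eq:key} add up to at most $\theta^2B/4$.

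Now suppose that $\pi(a)\le1/(2\theta)$ and $F(a)>15F'(a)$. Then $F^\circ\ge F/2$, $v>\log7.5>2$, and $\theta\ell\le2\theta\pi\le1$. The corresponding term of \eqref{eq:key} is at least $(1-e^{-2})F/2\ge F/4$. These lists therefore have total $F$-mass at most $\theta^2B$, which completes the bound.
\end{proof}

We also need two bounds on the length of the list. They are proved in the Appendix. We write $\mathsf H$ for entropy and $\mathsf I$ for mutual information.

\begin{lemma}\label{le:length}\leavevmode

{\rm({\bf 1})} For $0<\sigma<\tau/2$,
\[
\sum_aF(a)|a|\le\frac1{1-2\sigma/\tau}\sum_T\sum_{e\in T}\big(f(T)-\sigma f(T-e)\big)_+ +2^{-\theta}\|f\|.
\]

{\rm({\bf 2})} If $\sum_Tf(T)=1$ and $(T,A)$ has distribution $P$, then
\[
\mathsf I(T;A)\le\log(1/\tau)\,\E|A|+\mathsf H(A\mid T)/\theta .
\]
\end{lemma}

\subsection{Removing the exceptional outputs}

Lemma \ref{le:stable} leaves exceptional outputs, whose total probability will be of order $\eta$. The following device reduces their effect on privacy to $\delta$.

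Fix $a\subseteq[N]$. For a nonzero function $\nu\ge0$ on the subsets $V$ of $[N]$, let
\[
|\nu|=\sum_V\nu(V),\qquad s(\nu)=\frac{|\nu|}{\max_{e\notin a}\sum_{V\ni e}\nu(V)},
\]
with $s(\nu)=\infty$ if the denominator vanishes or $a=[N]$. For a function $h\ge0$ on these subsets, define
\[
G_a[h]=\sup_{0\le\nu\le h,\ \nu\ne0}|\nu|\exp\{-\eps_1(2r-s(\nu))_+\},\qquad G_a[0]=0.
\]
Clearly $0\le G_a[h]\le|h|$, and $G_a$ is positively homogeneous of degree one. It is Borel, since by continuity we may restrict to $\nu(V)=c_Vh(V)$ with rational $c_V\in[0,1]$.

\begin{lemma}\label{le:robust}\leavevmode

{\rm({\bf 1})} If $i\notin a$ and $h(V)=h'(V)$ for all $V\not\ni i$, then $G_a[h]\le e^{2\eps_1}G_a[h']+\delta|h|/8$.

{\rm({\bf 2})} Call $V$ exceptional if $h(V)>h(V-e)/(4r)$ for some $e\in V\setminus a$. Then
\[
G_a[h]\ge|h|-2\sum_{V\ \mathrm{exceptional}}h(V).
\]
\end{lemma}

\begin{proof}
For Part (1), take a nonzero $\nu\le h$. If $s(\nu)<r$, its value in the supremum is at most $e^{-\eps_1r}|h|=\delta|h|/8$. Otherwise let $\nu'(V)=\nu(V)\mathbf 1\{i\notin V\}$. Then $\nu'\le h'$ and $s(\nu')\ge s(\nu)-1$. Also $|\nu'|\ge(1-1/r)|\nu|\ge e^{-\eps_1}|\nu|$, because $r\ge2/\eps_1$. So the value of $\nu'$ is at least $e^{-2\eps_1}$ times that of $\nu$.

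For Part (2), we may assume that the exceptional sets have mass less than $|h|/2$. Let $\nu$ be the restriction of $h$ to the other sets. For $e\notin a$,
\[
\sum_{V\ni e}\nu(V)\le\frac1{4r}\sum_{V\ni e}h(V-e)\le\frac{|h|}{4r}.
\]
Hence $s(\nu)\ge2r$ and $G_a[h]\ge|\nu|$.
\end{proof}

\subsection{The mechanism $\W$}

Set $p=m/(Nq)$. By \eqref{eq:N0},
\begin{equation}\label{eq:p}
p=\frac{e^{-\eps_0}\eta\tau}{8}\cdot\frac{N_0}{N}.
\end{equation}
For $T\subseteq[N]$ with $|T|\ge n$, let $g_T(y)$ be the density of the output of $\M$ on a uniformly random tuple of $n$ distinct rows of $T$. For $|T|<n$, let $g_T$ be the density of the point mass at $y_0$. Define
\begin{align*}
f_{V,y}(T)&=p^{|T|}(1-p)^{|V|-|T|}\,g_T(y)\,\mathbf 1\{T\subseteq V\},\\
h_{y,a}(V)&=q^{|V|}(1-q)^{N-|V|}\,F[f_{V,y}](a).
\end{align*}
Note that $h_{y,a}(V)$ depends only on the rows in $V$.

The mechanism $\W$ outputs $(y,a)$ with density
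\begin{equation}\label{eq:W}
(1-\eta/4)\,G_a[h_{y,a}].
\end{equation}
With the remaining probability it \emph{aborts}, and outputs $(y_0,\emptyset)$.

Densities are taken with respect to any measure that dominates the finitely many distributions involved; when comparing two datasets we use a common one. The choice does not matter, because $F$ and $G_a$ are homogeneous of degree one. Jointly measurable versions of the densities exist because $\mathcal Y$ is standard Borel.

\medskip
\noindent\textit{Proof} of Theorem \ref{th:fixed}.
Fix $S$ and consider the following auxiliary experiment.
\begin{itemize}
\item Form $V$ by keeping each index independently with probability $q$.
\item Form $T$ by keeping each index of $V$ independently with probability $p$.
\item Draw $Y^*$ from $g_T$.
\item Draw $A\subseteq T$ with probability $w(A)/Z(T)$, using the weights of $f_{V,Y^*}$.
\end{itemize}
The joint density of $(V,Y^*,A)$ is $h_{y,a}(V)$, so that of $(Y^*,A)$ is $|h_{y,a}|$. The latter dominates \eqref{eq:W}. Thus $\W$ is well defined, and
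\begin{equation}\label{eq:dom}
\E|R|\le\E|A|,\qquad \Prob(i\in R)\le\Prob(i\in A)\le\Prob(i\in T)=m/N\le q\le\eps_1 .
\end{equation}
The size $|T|$ is binomial with mean $m\ge2n$, and the Chernoff bound gives
\begin{equation}\label{eq:small}
\Prob(|T|\le n)\le e^{-m/8}\le\eta/(4n).
\end{equation}
Write $\overline G(S)=\int\sum_aG_a[h_{y,a}]\le1$.

\smallskip
\emph{Part (1).} Let $S,S'$ differ in row $i$. By Lemma \ref{le:robust}(1), the sub-probability measures \eqref{eq:W}, restricted to $i\notin a$, satisfy \eqref{eq:off} with parameters $(2\eps_1,\delta/8)$. Outputs with $i\in a$ contribute at most $\eps_1$ to $\overline G$, by \eqref{eq:dom}. Hence $\overline G(S')\le e^{2\eps_1}\overline G(S)+\delta/8+\eps_1$, which implies
\[
\overline G(S)\ge\overline G(S')-3\eps_1-\delta/8 .
\]
The probability of aborting is $b(S)=1-(1-\eta/4)\overline G(S)\ge\eta/4$. Therefore
\[
b(S)\le b(S')+3\eps_1+\delta/8\le(1+\eps)\,b(S')+\delta/8 .
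\]
Adding the two contributions proves \eqref{eq:off}. The bound on $\Prob(i\in R)$ is in \eqref{eq:dom}.

\smallskip
\emph{Part (2).} We have $q/(1-q)=1/(60r)$. So $V$ is exceptional for $h_{y,a}$ exactly when
\[
F[f_{V,y}](a)>15\,F[f_{V-e,y}](a)\quad\text{for some }e\in V\setminus a .
\]
Also $f_{V-e,y}=f_{V,y}^e/(1-p)$, so $F[f_{V-e,y}]\ge F[f^e_{V,y}]$. Apply Lemma \ref{le:stable}, integrate over $y$, and average over $V$. The exceptional triples $(V,y,a)$ then have probability at most $5\theta^2\tau\,\E|T|=\eta/4$. By Lemma \ref{le:robust}(2), $\overline G(S)\ge1-\eta/2$, and so $b(S)\le3\eta/4$.

It follows that $Y$ is within $3\eta/4$ of $Y^*$ in total variation. Given $|T|\ge n$, the variable $Y^*$ is distributed as $\M(S_I)$. Now use \eqref{eq:small}.

\smallskip
\emph{Part (3).} Let $\sigma=e^{\eps_0}p/(1-p)$. By \eqref{eq:p}, $\sigma\le\eta\tau/4$, so $(1-2\sigma/\tau)^{-1}\le1+\eta$. Apply Lemma \ref{le:length}(1) to $f_{V,y}$, integrate over $y$, and average over $V$:
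\begin{equation}\label{eq:EA}
\E|A|\le(1+\eta)\,\E\sum_{e\in T}D_{\eps_0}(g_T,g_{T-e})+2^{-\theta}m .
\end{equation}
The last term is at most $\eta/4$. By \eqref{eq:small}, the event $|T|\le n$ contributes at most $\eta/4$ to the expectation on the right.

For $|T|>n$ and $e\in T$, let $J$ be a uniform tuple of $n$ distinct indices of $T$. If $e\notin J$, put $J'=J$. Otherwise obtain $J'$ by replacing $e$ with a uniform element of $T$ outside $J$. By symmetry $J'$ is a uniform tuple from $T-e$. Joint convexity gives
\[
D_{\eps_0}(g_T,g_{T-e})\le\E\big[\mathbf 1\{e\in J\}\,D_{\eps_0}(\M(S_J),\M(S_{J'}))\big].
\]
Sum over $e\in T$, and average over all $T$ of a given size. The right side becomes $\Lambda(S)$. Thus \eqref{eq:EA} is at most $(1+\eta)(\Lambda(S)+\eta/4)+\eta/4$, as required.

\smallskip
\emph{Part (4).} Assume $K(S)<\infty$. Given $V$, the event $T\supseteq a$ has probability $p^{|a|}$, and it becomes certain given $A=a$. Hence $\mathsf I(T;A\mid V)\ge\log(1/p)\,\E|A|$. The chain rule and Lemma \ref{le:length}(2) give
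\begin{align*}
\log(1/p)\,\E|A|&\le\mathsf I(T;Y^*\mid V)+\mathsf I(T;A\mid Y^*,V)\\
&\le\log K(S)+\log(1/\tau)\,\E|A|+\mathsf H(A\mid T,Y^*,V)/\theta .
\end{align*}
Gibbs' inequality, against the distribution $m^{-|a|}(1+1/m)^{-|T|}$ on the subsets $a$ of $T$, bounds the last entropy by $\log m\cdot\E|A|+1$. Since $\theta\ge\log_2m$ and $\theta\ge3$,
\[
\log\frac{\tau}{2p}\cdot\E|A|\le\log K(S)+1/3 .
\]
Finally, $\tau/(2p)\ge4N/N_0$ by \eqref{eq:p}. \qed

\section{Random data}\label{sec:random}

We now let the rows be iid from an unknown distribution $Q$. For a mechanism $\M$ on $n$ rows, let $X\sim Q^n$, and let $X^{(j)}$ be $X$ with row $j$ replaced by a fresh draw from $Q$.

\begin{definition}[\cite{HRW}]
The mechanism $\M$ is RDP$(\eps_0,\delta_0,\gamma)$ for $Q$ if, for every $j$, the inequality $D_{\eps_0}(\M(X),\M(X^{(j)}))\le\delta_0$ holds with probability at least $1-\gamma$.
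\end{definition}

Define the \emph{total leak} of $\M$ by
\[
\lambda_{\eps_0}(\M,Q)=\sum_{j=1}^n\E\,D_{\eps_0}\big(\M(X),\M(X^{(j)})\big).
\]
Since $D_{\eps_0}\le1$, RDP$(\eps_0,\delta_0,\gamma)$ implies $\lambda_{\eps_0}(\M,Q)\le n(\gamma+\delta_0)$. The case $\gamma=0$ includes every DP$(\eps_0,\delta_0)$ mechanism. The mechanism $\W$ of Theorem \ref{th:fixed} does not depend on $Q$, so the next theorem applies to all distributions at once.

\begin{theorem}\label{th:random}
Let $N\ge N_0$ and $S\sim Q^N$.

{\rm({\bf 1})} The output $Y$ of $\W(S)$ is within $\eta$ in total variation of $\M(X)$, where $X\sim Q^n$.

{\rm({\bf 2})} Its list satisfies $\E|R|\le(1+\eta)\lambda_{\eps_0}(\M,Q)+\eta$. In particular, if $\M$ is RDP$(\eps_0,\delta_0,\gamma)$ for $Q$, then
\[
\E|R|\le(1+\eta)\,n(\gamma+\delta_0)+\eta .
\]

{\rm({\bf 3})} Conversely, for any $N$, every list mechanism $\W'$ on $N$ rows that is DP$(\eps,\delta)$ off its list $R'$ satisfies $\lambda_\eps(\W',Q)\le\E|R'|+N\delta$.
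\end{theorem}

\begin{proof}
The pair $(S_I,S_{I^{(j)}})$ is distributed as $(X,X^{(j)})$. In particular $\E\Lambda(S)=\lambda_{\eps_0}(\M,Q)$. Parts (1) and (2) follow by averaging Parts (2) and (3) of Theorem \ref{th:fixed} over $S$. For Part (3), split any event according to whether $i\in R'$. By \eqref{eq:off},
\[
D_\eps(\W'(S),\W'(S^{(i)}))\le\Prob(i\in R'\mid S)+\delta .
\]
Sum over $i$ and take expectations.
\end{proof}

\subsection{Confidence regions, tests, and minimax risk}

By Part (1), an analysis designed for $\M$ can be applied to $\W$ without change. A confidence region loses at most $\eta$ in coverage, and the distribution of its volume moves by at most $\eta$. The level and the power of a test each move by at most $\eta$.

More generally, let $\mathcal Q$ be any family of distributions, with measurable losses $L_Q:\mathcal Y\to[0,1]$. The risk of a mechanism is $\sup_{Q\in\mathcal Q}\E L_Q(Y)$. Fix $t>0$ and $\eps\in(0,1]$, and define two minimax risks.
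\begin{itemize}
\item $\rho(t)$ is the infimum of the risk over all $n$, all $\eps_0<\infty$, and all mechanisms $\M$ on $n$ rows with $\lambda_{\eps_0}(\M,Q)\le t$ for every $Q\in\mathcal Q$.
\item $\rho_N(t)$ is the infimum of the risk over all list mechanisms on $N$ rows that are DP$(\eps,e^{-\sqrt N})$ off the list and have $\E|R|\le t$ for every $Q\in\mathcal Q$.
\end{itemize}

\begin{corollary}\label{co:dual}
$\lim_{N\to\infty}\rho_N(t)=\rho(t)$.
\end{corollary}

\begin{proof}
Suppose that a mechanism is replaced, with a fixed probability $\kappa$, by the constant output $y_0$ and an empty list. This preserves \eqref{eq:off} and raises the risk by at most $\kappa$. It multiplies the expected length of the list and the total leak by at most $1-\kappa$.

Take $\M$ admissible for $\rho(t)$, and fix $\eta$. With $\delta=e^{-\sqrt N}$ we have $N_0=O(\sqrt N)$, so Theorem \ref{th:random} applies for large $N$. Choose $\kappa$ by $(1-\kappa)((1+\eta)t+\eta)=t$. Then $\rho_N(t)$ is at most the risk of $\M$ plus $\eta+\kappa$. Letting $\eta\to0$ gives $\limsup\rho_N(t)\le\rho(t)$.

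In the other direction, Theorem \ref{th:random}(3) with $(1-\kappa)(t+Ne^{-\sqrt N})=t$ gives $\rho(t)\le\rho_N(t)+Ne^{-\sqrt N}/t$.
\end{proof}

\subsection{Classification}

Theorem \ref{th:fixed}(4) applies to procedures that were not designed to be private at all. Let each row consist of a feature and a binary label. Let $\mathcal H$ be a class of measurable classifiers with VC dimension $d\ge1$, assumed countable to avoid questions of measurability. The excess risk of a classifier is its probability of error minus the infimum of that probability over $\mathcal H$. A learner is \emph{proper} if its output lies in $\mathcal H$. A distribution is \emph{realizable} if some member of $\mathcal H$ has zero error.

\begin{theorem}\label{th:vc}\leavevmode

{\rm({\bf 1})} For all $\alpha,\zeta,\eps,\delta\in(0,1]$ there is a proper learner on
\[
N\le\Big(\frac{C\,d^2\log^2(2d/\alpha)\log(2/\delta)}{\alpha^7\eps}\Big)^{1+1/\zeta}
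\]
rows, with $C$ an absolute constant, that is DP$(\eps,\delta)$ off the list. Its expected excess risk is at most $\alpha$ for every $Q$, and $\E(|R|\mid S)\le(1+\zeta)d$ for every dataset $S$.

{\rm({\bf 2})} For every $d$ there is a countable class of VC dimension $d$ with the following property. Suppose that a proper learner on any number $N$ of rows is DP$(\eps,\delta)$ off the list, and has expected error at most $\alpha$ for every realizable $Q$. Then
\[
\sup_{Q\ \mathrm{realizable}}\E|R|\ge(1-2\alpha)d-2N\delta .
\]
\end{theorem}

\noindent\textit{Proof}.
For Part (1), enumerate $\mathcal H$ and let $y_0$ be its first element. Let $\M$ return the first minimizer of the empirical error on its $n$ rows. The expected excess risk of an empirical risk minimizer is $O(\sqrt{d/n})$, uniformly in $Q$ \cite{BBL}. So some $n=O(d/\alpha^2)$, with $n\ge d$, makes it at most $\alpha/2$. Apply Theorem \ref{th:fixed} with $\eps_0=0$, $\eta=\alpha/2$ and $N=\lceil N_0^{1+1/\zeta}\rceil$. Privacy, accuracy and the bound on $N$ follow.

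Fix $S$, and call two classifiers equivalent if they agree on all its features. Every output of $\M$ on rows of $S$ is the first member of its equivalence class, and so is $y_0$. By Sauer's lemma \cite{Sa} there are at most $(eN/d)^d$ classes. Hence $\log K(S)+1/3\le d\log(4N)$, and Theorem \ref{th:fixed}(4) gives
\[
\E(|R|\mid S)\le d\,\frac{\log(4N)}{\log(4N/N_0)}\le(1+\zeta)d .
\]
Part (2) is proved in the Appendix. \qed

\section{Two examples}\label{sec:ex}

Let the rows be numbers in $[0,1]$, and let $1\le d\le n/4$. We consider two mechanisms with output in $[0,1]^d$.

The mechanism $\M_{\rm rand}$ outputs $d$ rows chosen at random without replacement. It is DP$(0,d/n)$, so $n(\gamma+\delta_0)=d$.

The mechanism $\M_{\rm top}$ outputs the $d$ largest rows in decreasing order. Replacing a row can change this output only if the old or the new row is among the $d$ largest of all $n+1$, with ties broken at random. So it is RDP$(0,0,2d/(n+1))$ for every $Q$, and $n(\gamma+\delta_0)<2d$.

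\begin{theorem}\label{th:examples}
Let a list mechanism on any number $N$ of rows be DP$(\eps,\delta)$ off the list. Let $\M$ be $\M_{\rm rand}$ or $\M_{\rm top}$. Suppose that $Y$ is within $\eta$ of $\M(X)$ in total variation for every finitely supported $Q$.

{\rm({\bf 1})} $\sup_Q\E|R|\ge(1-\eta)d-N\delta$.

{\rm({\bf 2})} If $\M=\M_{\rm top}$, $\eta\le1/4$ and $N\delta\le1/4$, then $\sup_{S,i}\Prob(i\in R\mid S)\ge n/(16N)$.
\end{theorem}

The proof is in the Appendix. For $\M_{\rm rand}$, Part (1) shows that the leading constant in Theorem \ref{th:random}(2) is optimal. For $\M_{\rm top}$ it shows that the bound is tight within a factor of about $2$ even when $\eps_0=\delta_0=0$. In both cases ordinary DP with negligible $\delta$ cannot replace the list, by trimming or by any other method.

Part (2) shows that the bound $m/N$ of Theorem \ref{th:fixed}(1) has the right order. With $d=1$, our mechanism lists an average participant with probability $O(1/N)$, but any such simulation must list some participants with probability of order $n/N$. The proof locates them among the largest rows. So the objection of \cite{SR} cannot be removed in general. What can be done is to name the exposed participants, bound their number, and protect everyone else.

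\begin{thebibliography}{99}

\bibitem{AAB} M. Afzali, H. Ashtiani, A. Bie, G. Kamath, P. Liu, A. Mouzakis, and V. Singhal. Actually, all learnable distribution classes are privately learnable. arXiv:2610.28878, 2026.

\bibitem{ABM} N. Alon, R. Bassily, and S. Moran. Limits of private learning with access to public data. In \emph{NeurIPS}, 2019.

\bibitem{ALMM} N. Alon, R. Livni, M. Malliaris, and S. Moran. Private PAC learning implies finite Littlestone dimension. In \emph{STOC}, 2019.

\bibitem{ALWZ} R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. \emph{Annals of Mathematics}, 194, 2021.

\bibitem{Bl} R. Blahut. Computation of channel capacity and rate-distortion functions. \emph{IEEE Transactions on Information Theory}, 18, 1972.

\bibitem{BBL} S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9, 2005.

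\bibitem{BHMZ} O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In \emph{COLT}, 2020.

\bibitem{BGH} M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, and J. Sorrell. Stability is stable: connections between replicability, privacy, and adaptive generalization. In \emph{STOC}, 2023.

\bibitem{BNSV} M. Bun, K. Nissim, U. Stemmer, and S. Vadhan. Differentially private release and learning of threshold functions. In \emph{FOCS}, 2015.

\bibitem{DL} C. Dwork and J. Lei. Differential privacy and robust statistics. In \emph{STOC}, 2009.

\bibitem{DR} C. Dwork and A. Roth. The algorithmic foundations of differential privacy. \emph{Foundations and Trends in Theoretical Computer Science}, 9, 2014.

\bibitem{GKK} B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, and C. Zhang. User-level differential privacy with few examples per user. In \emph{NeurIPS}, 2023.

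\bibitem{HRW} R. Hall, A. Rinaldo, and L. Wasserman. Random differential privacy. \emph{Journal of Privacy and Confidentiality}, 4(2), 2013. arXiv:1112.2680.

\bibitem{KOV} P. Kairouz, S. Oh, and P. Viswanath. The composition theorem for differential privacy. In \emph{ICML}, 2015.

\bibitem{KL} N. Kohli and P. Laskowski. Differential privacy for black-box statistical analyses. \emph{Proceedings on Privacy Enhancing Technologies}, 2023.

\bibitem{RA} B. Rubinstein and F. Ald\`a. Pain-free random differential privacy with sensitivity sampling. In \emph{ICML}, 2017.

\bibitem{Sa} N. Sauer. On the density of families of sets. \emph{Journal of Combinatorial Theory, Series A}, 13, 1972.

\bibitem{SR} T. Shoham and Y. Rinott. Adjusting queries to statistical procedures under differential privacy. arXiv:2110.05895, 2021.

\bibitem{SZ} T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. In \emph{COLT}, 2020.

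\end{thebibliography}

\section{Appendix}

\noindent\textbf{\textit{Proof} of Lemma \ref{le:exist}}.
Write $u(T)=e^{x_T}$ on the support of $f$, and let all sums over $T$ range over this support. Consider
\[
\Phi(x)=\frac1{1+\theta}\sum_a\tau^{-\theta|a|}\Big(\sum_{T\supseteq a}e^{x_T}\Big)^{1+\theta}-\sum_Tf(T)x_T .
\]
Every term is convex, and the term $a=\emptyset$ is strictly convex. That term also gives
\[
\Phi(x)\ge\sum_T\Big(\frac{e^{(1+\theta)x_T}}{1+\theta}-f(T)x_T\Big),
\]
which tends to infinity with $\|x\|$. So $\Phi$ has exactly one critical point. Since $\partial\Phi/\partial x_T=u(T)Z(T)-f(T)$, this proves existence and uniqueness. The minimizer is continuous in $f$ as long as the support is fixed, and hence it is Borel. Finally, $uZ$ is homogeneous of degree $1+\theta$ in $u$. \qed

\bigskip
\noindent\textbf{\textit{Proof} of Lemma \ref{le:length}}.
For Part (1), by \eqref{eq:sums} we must bound the sum of $F(a+e)$ over the pairs $(a,e)$ with $e\notin a$. By \eqref{eq:step} and \eqref{eq:sums}, the pairs with $\pi_e(a)<\tau/2$ contribute at most $2^{-\theta}\|f\|$.

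For $e\in T$, put $x_e(T)=(f(T)-\sigma f(T-e))_+$. By \eqref{eq:weights} we have $0<Z(T-e)\le Z(T)$, and so
\[
u(T)=\frac{f(T)}{Z(T)}\le\sigma\,u(T-e)+\frac{x_e(T)}{Z(T)} .
\]
Summing over $T\supseteq a+e$ gives
\[
U(a+e)\le\sigma U(a)+\sum_{T\supseteq a+e}\frac{x_e(T)}{Z(T)} .
\]
If $\pi_e(a)\ge\tau/2$, then $\sigma U(a)\le(2\sigma/\tau)U(a+e)$. Multiplying by $w(a+e)$, we get
\[
(1-2\sigma/\tau)\,F(a+e)\le\sum_{T\supseteq a+e}x_e(T)\,\frac{w(a+e)}{Z(T)} .
\]
For fixed $T$ and $e\in T$, we have $\sum_{a\subseteq T-e}w(a+e)\le Z(T)$. Summing over $(a,e)$ proves Part (1).

For Part (2), the conditional probability of $A=a$ given $T$ is $w(a)/Z(T)$. Thus
\[
\mathsf H(A\mid T)=\E\log Z(T)-\E\log w(A).
\]
We have $U(\emptyset)^{1+\theta}=F(\emptyset)\le1$, so Jensen's inequality gives
\[
\E\log Z(T)=-\E\log\frac{u(T)}{f(T)}\ge-\log U(\emptyset)\ge0 .
\]
Also $w(a)=(F(a)\tau^{-|a|})^{\theta/(1+\theta)}$, and $F$ is the distribution of $A$. Therefore
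\[
\mathsf H(A\mid T)\ge\frac{\theta}{1+\theta}\big(\mathsf H(A)-\log(1/\tau)\,\E|A|\big).
\]
Rearranging and using $\mathsf I(T;A)=\mathsf H(A)-\mathsf H(A\mid T)$ completes the proof. \qed

\bigskip
\noindent\textbf{\textit{Proof} of Theorem \ref{th:vc} Part (2)}.
The features are pairs $(c,x)\in[d]\times\{1,2,\ldots\}$, and we call $x$ the \emph{value} of the row. The class consists of the classifiers $(c,x)\mapsto\mathbf 1\{x\le t_c\}$, with $t\in\{0,1,\ldots\}^d$. Its VC dimension is $d$, and a proper learner outputs a vector $t$. As in \cite{ALMM}, we first use Ramsey's theorem.

Fix $\xi>0$. Given a set of integers $b_0<\cdots<b_N$, a dataset with values in this set is specified by a \emph{pattern}, which gives for each row its $c$, its label, and the index of its value. Color the set by the array of numbers $\lfloor\Prob(t_c<b_j\mid S)/\xi\rfloor$, indexed by the patterns, $c$ and $j$. There are finitely many colors. So there is an infinite set $\Omega$ of integers, all of whose subsets of size $N+1$ have the same color.

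Suppose that $S$ has values in $\Omega$, that $b<b'$ lie in $\Omega$, and that no value of $S$ lies in $[b,b']$. Add $b$, or $b'$, to the set of values of $S$, and complete both sets to size $N+1$ with the same larger elements of $\Omega$. Then $S$ has the same pattern in both sets, and $b$ and $b'$ have the same index. Consequently
\begin{equation}\label{eq:ramsey}
\Prob(b\le t_c<b'\mid S)\le\xi\qquad\text{for every }c .
\end{equation}

Let $B$ be even, and divide the first $dB$ elements of $\Omega$ into $d$ consecutive blocks $a_{c,1}<\cdots<a_{c,B}$. Under $Q$, let $c$ be uniform, let $x$ be uniform on block $c$, and let the label be $1$ on the lower half of the block. This distribution is realizable. Each $c$ with $t_c\notin[a_{c,1},a_{c,B})$ adds $1/(2d)$ to the error. Writing $J_{c,l}=[a_{c,l},a_{c,l+1})$, we obtain
\[
\sum_{c=1}^d\sum_{l=1}^{B-1}\Prob(t_c\in J_{c,l})\ge(1-2\alpha)d .
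\]
We split each term according to the number of rows whose value is $a_{c,l}$ or $a_{c,l+1}$.
\begin{itemize}
\item The case of no such row contributes at most $dB\xi$ in total, by \eqref{eq:ramsey}.
\item The case of two or more contributes at most $dB\binom N2(2/(dB))^2\le2N^2/(dB)$.
\item Suppose there is exactly one such row $i$. Change its value to an element of $\Omega$ above all the blocks. By \eqref{eq:off} and \eqref{eq:ramsey}, $\Prob(t_c\in J_{c,l},\ i\notin R\mid S)\le e^\eps\xi+\delta$. For a given $S$ there are at most $2N$ such pairs $(c,l)$. The number of these pairs with $t_c\in J_{c,l}$ and $i\in R$ is at most $|R|$, because each $c$ allows only one $l$, and different $c$ involve different rows.
\end{itemize}
Altogether,
\[
(1-2\alpha)d\le\E|R|+2N(e^\eps\xi+\delta)+dB\xi+\frac{2N^2}{dB}.
\]
Take $\xi=B^{-2}$ and let $B\to\infty$. \qed

\bigskip
\noindent\textbf{\textit{Proof} of Theorem \ref{th:examples}}.
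Let $\Omega$ consist of $B$ iid uniform points of $[0,1]$, and let $Q$ be uniform on $\Omega$. Expectations below include the choice of $\Omega$. Fix an interval $J=[1-b,1]$. Let $C_J$ be the number of distinct points of $\Omega\cap J$ among the coordinates of the output, so that $C_J\le d$.

A point of $\Omega$ that was not sampled is independent of $Y$ and has a continuous distribution, so almost surely it is not a coordinate of $Y$. With probability at least $1-N^2/B$ no point is sampled twice, and given this event the rows are iid uniform. In that case, let $S'$ be $S$ with row $i$ set to $0$. The output on $S'$ is independent of $S_i$, and contains it with probability zero. By \eqref{eq:off}, the probability that $S_i$ is a coordinate of $Y$ while $i\notin R$ is then at most $\delta$. Hence, for the list mechanism,
\begin{equation}\label{eq:CJ}
\E\, C_J\le\E\,\#\{i\in R:S_i\in J\}+N\delta+dN^2/B .
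\end{equation}

For Part (1), take $b=1$. Both mechanisms $\M$ give $C_J=d$ with probability at least $1-n^2/B$. The list mechanism therefore has $\E\, C_J\ge d(1-\eta-n^2/B)$. Use \eqref{eq:CJ} and let $B\to\infty$.

For Part (2), take $b=4d/n$. The distance from $1$ to the $d$th largest of $n$ iid uniform variables has mean $d/(n+1)$. By Markov's inequality, $\M_{\rm top}$ gives $C_J=d$ with probability at least $3/4-n^2/B$. So the list mechanism has $\E\, C_J\ge d(1/2-n^2/B)$. If $\Prob(i\in R\mid S)\le\beta$ for all $S$ and $i$, then the first term on the right of \eqref{eq:CJ} is at most $\beta Nb$. Letting $B\to\infty$ gives
\[
4d\beta N/n\ge d/2-1/4\ge d/4,
\]
that is, $\beta\ge n/(16N)$. \qed

\end{document}
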